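# The Price of Building Bayesian Networks from Selected Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Druzdzel and Díez (2003) gave graphical conditions under which probability tables from a selected subpopulation can be used in a causal model without error. We ask how well one can do when these conditions fail but the selection is mild: it removes at most a fraction $\varepsilon$ of the population, by an unknown rule that may depend on all the variables. The full distribution of the subpopulation then determines the population to within $\varepsilon$ in total variation. Tables are much less informative. Suppose that we know the causal graph and the exact subpopulation distribution of every union of $k$ families, a family being a node with its parents. We prove that the best possible worst-case error, over all finite Bayesian networks, is

$$\Theta\big(\sqrt{\varepsilon}\,(\ln k/k)^{1/4}\big)$$

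whenever $\varepsilon\le 1/2$, $k\ge2$, and $k(\ln k)^9\le\varepsilon^{-2}$. The lower bound holds for binary networks with at most two parents per node, with deterministic tables allowed, and it also applies to models of the subpopulation. Thus copying the selected tables into the causal graph is optimal up to a constant factor among methods that use tables of bounded order. Error near $\varepsilon$ requires order near $\varepsilon^{-2}$.

**Keywords:** Bayesian networks, selection biases, probability tables, minimax error, moment matching.

## 1. Introduction

The numbers in a Bayesian network often come from tables rather than from individual records. An article reports the sensitivity of a test, a hospital releases cross-tabulations, or an expert estimates the frequency of a symptom. Each of these describes the individuals who happened to be observed.

Druzdzel and Díez (2003) showed that this selection can invalidate a model even when the causal graph is right and all tables have the same source. They offered two remedies. The table of a node that is not an ancestor of the selection variable can be used for the general population. The subpopulation can be modeled exactly after adding links that make the graph *linearly ordered*. When selection depends on many variables, however, the first remedy covers few nodes, and the second requires enormous tables.

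One would hope for an approximate remedy when few individuals are missing. If a registry omits a fraction $\varepsilon$ of a town, no probability changes by more than $\varepsilon$. It seems plausible that a few additional links, or a more careful use of small tables, would give a model with comparable error.

We show that this is impossible in general, and we determine what can be achieved instead. The original tables give error of order $\sqrt\varepsilon$. Tables that span $k$ families reduce the worst-case error by a factor of order $(k/\ln k)^{1/4}$, and no more, until $k$ is within logarithmic factors of $\varepsilon^{-2}$. The lower bound is due to missing information, so it holds for exact tables and unlimited computation.

Section 2 defines the problem and reviews earlier work. Section 3 presents a motivating example. Section 4 states the two bounds and their consequences, and Section 5 concludes. The proofs of the bounds are in the appendices.

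We write variables in upper case and their values in lower case, and $\mathrm{pa}(X)$ denotes the parents of $X$. All network variables have finitely many values. The total variation distance $\mathrm{TV}(P,P')$ is the largest difference between the probabilities that $P$ and $P'$ give to an event. We write $y_+=\max(y,0)$.

## 2. Conceptual Framework

### 2.1 Mild Selection

The general population is a Bayesian network $P(\mathbf x)=\prod_i P(x_i\mid \mathrm{pa}(x_i))$ on a known graph $G$. A selection variable $S$, which we do not count among the nodes of $G$, may have any of these nodes as parents. The subpopulation is $Q(\mathbf x)=\Pr(\mathbf x\mid +s)$.

**Definition 1** *A distribution $Q$ is an $\varepsilon$-selection of $P$ if it arises in this way with $\Pr(+s)\ge1-\varepsilon$. Equivalently, $(1-\varepsilon)Q(\mathbf x)\le P(\mathbf x)$ for all $\mathbf x$.*

It follows that $\mathrm{TV}(P,Q)\le\varepsilon$. Two populations with a common $\varepsilon$-selection $Q$ are also within $\varepsilon$ of each other, since both dominate $(1-\varepsilon)Q$.

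### 2.2 Tables and Their Order

**Definition 2** *A table of order $k$ is the joint distribution of a union of at most $k$ families of $G$. The ambiguity $\Delta_k(\varepsilon)$ is the supremum of $\mathrm{TV}(P_+,P_-)$ over all pairs of networks, with a common graph and common state spaces, that have $\varepsilon$-selections $Q_+$ and $Q_-$ with identical tables of order $k$.*

Tables of order one contain the conditional probability tables (CPTs) of $G$. Tables of order $k$ contain all distributions of $k$ variables, and hence the CPTs of every graph with fewer than $k$ parents per node.

A *method of order $k$* is any rule that receives $G$, the parents of $S$, the number $\varepsilon$, and all subpopulation tables of order $k$, and returns a distribution. The smallest worst-case error of such a method for the general population lies between $\Delta_k(\varepsilon)/2$ and $\Delta_k(\varepsilon)$. The lower bound is the triangle inequality. For the upper bound, the method can return any network compatible with its input.

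### 2.3 Earlier Work

Exact recovery from selected data was studied by Bareinboim et al. (2014), and the constraints that survive selection by Armen and Evans (2018). Van Oostrum et al. (2022) give conditions for a graph to represent conditional distributions exactly.

The closest quantitative results come from robust statistics, where stability under deletion is called resilience (Steinhardt et al., 2018). Cheng et al. (2018) learn a binary network of known structure from corrupted records with error $O(\varepsilon\sqrt{\ln(1/\varepsilon)}/(\alpha c))$. They assume that CPT entries lie in $[c,1-c]$ and that parent configurations have probability at least $\alpha$. Cheng and Lin (2021) give a faster algorithm.

Moment matching yields statistical-query lower bounds at error about $\varepsilon\sqrt{\ln(1/\varepsilon)}$ for contaminated Gaussians (Diakonikolas et al., 2017) and binary product distributions (Diakonikolas et al., 2022). We also match moments, but our restriction is on the order of the tables. For general networks the resulting gap from $\varepsilon$ is polynomial. We know of no earlier determination of this error as a function of the order.

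## 3. Problems of Using Slightly Selected Data

### 3.1 A Small Omission with a Large Effect

Let $m$ be odd, and let $T\in\{0,\dots,m\}$ divide a town into groups of equal size. Members of group $i\ge1$ have disease $Y_i$ only. Members of group $0$ have all $m$ diseases. Each disease $Y_i$ produces its symptom $X_i$ with probability $1/2$, and the symptom has no other cause. The causal graph is the tree with links $T\to Y_i\to X_i$.

A registry omits the members of group $0$ who show fewer than half of the symptoms, so $\varepsilon=1/(2m+2)$. A knowledge engineer reads every CPT from this registry and obtains a network $R$.

Let $W$ be a sum of $m$ fair signs. Among recorded carriers of disease $i$, one third belong to group $0$. In that group the symptom has frequency $(1+E|W|/m)/2$. The sensitivity in the registry is therefore

$$\frac{1+b}{2},\qquad b=\frac{E|W|}{3m}\sim\frac13\sqrt{\frac{2}{\pi m}}.$$

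The event "$T\neq0$ and a symptom is present" has probability close to $1/2$. The model overestimates it by about $b/2\sim\sqrt\varepsilon/(3\sqrt\pi)$, for both the town and the registry. When $\varepsilon=10^{-6}$, this is about 188 times the omitted fraction.

**Analysis of the problem** Group $0$ is tiny, but it supplies a substantial share of the cases behind every sensitivity. Omitting half of it shifts all $m$ sensitivities at once. The model then applies these shifts to the other groups, which make up almost the whole town.

### 3.2 Discussion

A standard argument shows that the example has the worst possible order of magnitude.

**Proposition 3** *Let $Q$ be an $\varepsilon$-selection of a network $P$ on $G$. Let $R$ be the network on $G$ with the CPTs of $Q$, undefined rows being filled arbitrarily. Then*

$$\mathrm{TV}(R,Q)\le\sqrt{\tfrac12\ln\tfrac1{1-\varepsilon}},\qquad \mathrm{TV}(R,P)\le \mathrm{TV}(R,Q)+\varepsilon .$$

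**Proof** Among networks on $G$, $R$ maximizes the expected log-likelihood under $Q$. Hence $\mathrm{KL}(Q\|R)\le \mathrm{KL}(Q\|P)\le-\ln(1-\varepsilon)$. Apply Pinsker's inequality and the triangle inequality. ■

The example is easy to repair, because the tables of $(T,X_i)$ reveal the exceptional group. The question is whether tables of small order always permit such a repair.

## 4. How Much Larger Tables Can Help

### 4.1 What They Guarantee

**Theorem 4** *There is an absolute constant $C$ such that, for all $0<\varepsilon<1$ and $k\ge2$,*

$$\Delta_k(\varepsilon)\le C\left[\sqrt\varepsilon\,\Big(\frac{\ln k}{k}\Big)^{1/4}+\varepsilon(\ln k)^{5/2}\right].$$

The bound does not depend on the graph, the state spaces, or the smallest probability.

The proof, in Appendix A, represents the log-likelihood ratio $\Lambda$ of two candidate populations as a Brownian motion stopped at a time $V$. This time measures how much evidence an individual could supply, much like the Hellinger process of Kabanov et al. (1986). Both $\Lambda$ and $V$ are sums of contributions from single families. Tables of order $k$ therefore determine the mean of $\Lambda q(V)$ for every polynomial $q$ of degree below $k$. We choose $q$ to emphasize individuals with small $V$, which limits the influence of groups like group $0$.

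### 4.2 What They Cannot Reveal

**Theorem 5** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon<1$, $k\ge2$, and $k\ln k\le\varepsilon^{-2}$. There are networks $P_+,P_-$ on a common graph, and respective $\varepsilon$-selections $Q_+,Q_-$ with identical tables of order $k$, such that*

$$\min\{\mathrm{TV}(P_+,P_-),\ \mathrm{TV}(Q_+,Q_-)\}\ \ge\ c\sqrt\varepsilon\,\Big(\frac{\ln k}{k}\Big)^{1/4}.$$

*The networks are binary, have at most two parents per node, and have size polynomial in $1/\varepsilon$. They differ only in the CPTs of childless nodes.*

The construction is in Appendix B. Most individuals have relatively few diseases, and their symptoms are slightly more frequent under $P_+$ than under $P_-$. Several rare groups have many diseases. Deletions from these groups cancel the difference in every table. The remaining nodes generate the diseases so that no $k$ families reveal more about group membership than $k$ disease indicators do.

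**Corollary 6** *Let $\varepsilon\le1/2$, $k\ge2$, and $k(\ln k)^9\le\varepsilon^{-2}$. The smallest worst-case error of a method of order $k$ is $\Theta(\sqrt\varepsilon(\ln k/k)^{1/4})$. This holds whether the target is the general population or the subpopulation. It also holds when the problem is restricted to binary networks with at most two parents per node.*

**Proof** In this range Theorem 5 applies, and the first term of Theorem 4 dominates the second. A model of the general population serves for the subpopulation with additional error at most $\varepsilon$. ■

For fixed $1/2<\alpha<1$, the order necessary and sufficient for error $\varepsilon^\alpha$ is therefore $\Theta(\varepsilon^{2-4\alpha}\ln(1/\varepsilon))$ as $\varepsilon\to0$.

The corollary limits approximate versions of the link-adding algorithm of Druzdzel and Díez. It covers any procedure that uses tables of order $k$ to add, delete, or reverse links, and then to quantify the resulting graph.

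Two features of the lower bound should be kept in mind. First, the networks contain deterministic nodes, so they do not satisfy the assumptions of Cheng et al. (2018). Second, selection depends on many variables.

The second feature is necessary. Suppose that one available table contains all the parents of $S$. Then $Q_+$ and $Q_-$ are products of factors over sets on which their marginals agree. They have the same support, and $\ln(Q_+/Q_-)$ has the same mean under both. Thus $\mathrm{KL}(Q_+\|Q_-)+\mathrm{KL}(Q_-\|Q_+)=0$, so $Q_+=Q_-$.

## 5. Conclusions

Nearly complete coverage of a population does not guarantee comparable accuracy in a model built from its tables. Under arbitrary selection of a fraction $\varepsilon$, the full subpopulation distribution leaves an uncertainty of at most $\varepsilon$. Tables of any fixed order leave a worst-case uncertainty of order $\sqrt\varepsilon$. Within the range of Corollary 6, the rate improves so slowly that halving it takes roughly sixteen times the order. This gives knowledge engineers and meta-analysts a quantitative reason to seek individual records.

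Our bounds do not match up to constants once $k$ comes within logarithmic factors of $\varepsilon^{-2}$. Theorem 4 concerns exact tables and does not supply an efficient algorithm. The dependence on $k$ for narrower classes of graphs, such as trees, also remains to be determined.

## Appendix A. Proof of Theorem 4

Fix $P_\pm$ and $Q_\pm$ as in Definition 2, and put $\delta=\mathrm{TV}(P_+,P_-)$. We may assume that both networks are positive. Indeed, mix every CPT with a uniform one, with weight $\zeta$. If there are $n$ nodes, the new networks dominate $(1-\zeta)^nP_\pm$. The same $Q_\pm$ are therefore $\varepsilon'$-selections of them, and $\varepsilon'\to\varepsilon$ as $\zeta\to0$.

Under $\mathbb P_-,\mathbb P_0,\mathbb P_+$, let $B$ be a Brownian motion with drift $-1/2,0,1/2$, respectively. Its filtration also contains independent auxiliary randomness with the same law in all three cases. The next proposition applies the randomized two-point Skorokhod embedding (see Obłój, 2004) at each node.

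**Proposition 7** *There are a stopping time $V$, with all moments finite, and a configuration $\mathbf X$ determined at time $V$, such that:*

1. *$\mathbf X$ has law $P_\pm$ under $\mathbb P_\pm$, and $\Lambda:=B_V=\ln(P_+(\mathbf X)/P_-(\mathbf X))$.*
2. *For every polynomial $q$ of degree below $k$, $\mathbb E_\pm[\Lambda q(V)\mid\mathbf X]$ is the same for both signs. It is a sum of functions of at most $k$ families each.*

**Proof** Generate the nodes in topological order. Given the parents of $X_i$, let $\ell_i$ be the logarithm of the ratio of its CPT in $P_+$ to its CPT in $P_-$. Under $P_-$, the variable $e^{\ell_i}$ has mean one. Its law is thus a finite mixture of mean-one laws on at most two points.

Draw a component, with support $\{e^a,e^b\}$, where $a<0<b$ or $a=b=0$. Wait until the increment of $B$ since the previous stage reaches $a$ or $b$, and call the waiting time $\tau_i$. Then draw $X_i$ from its CPT in $P_-$, conditioned on $\ell_i$ being equal to that increment. Put $V=\sum_i\tau_i$. Exit times from bounded intervals have all moments.

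Under $\mathbb P_-$, the exponential of the increment is a bounded martingale during each stage. Its exit law is therefore the chosen component, and $\mathbf X$ has law $P_-$. At every stopping time $\sigma\le V$, the Cameron–Martin formula gives

$$d\mathbb P_\pm/d\mathbb P_0=\exp(\pm B_\sigma/2-\sigma/8).\tag{1}$$

At time $V$ we obtain $d\mathbb P_+/d\mathbb P_-=e^\Lambda$, a function of $\mathbf X$. This proves the first assertion. It also shows that the law of $(\tau_i)$ given $\mathbf X$ is the same for both signs.

By the strong Markov property, the $\tau_i$ are independent given $\mathbf X$, and the law of $\tau_i$ depends only on the family of $X_i$. Expanding $(\sum_i\ell_i)\,q(\sum_i\tau_i)$ proves the second assertion. ■

Define measures $d\nu=e^{-V/8}d\mathbb P_0$ and $d\mu=2\sinh(|\Lambda|/2)\,d\nu$. By (1), $d\mathbb P_\pm=e^{\pm\Lambda/2}d\nu$ at time $V$, and $\mu$ has total mass $2\delta$.

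**Proposition 8** *We have*

$$\mathbb E_0(1-e^{-V/8})\le\varepsilon,\qquad \tfrac14\!\int\Lambda^2d\nu\le\int\big(2\cosh(\Lambda/2)-2\big)d\nu\le2\varepsilon,\tag{2}$$

$$\mathbb P_0(V>t^2)\le5\delta/t\qquad(0<t\le1).\tag{3}$$

**Proof** The function $\Lambda$ has the same mean $\bar\Lambda$ under $Q_+$ and $Q_-$. The total mass of $\nu$ equals $E_{P_\mp}e^{\pm\Lambda/2}$ for either sign. By Definition 1 and Jensen's inequality, it is at least $(1-\varepsilon)e^{\pm\bar\Lambda/2}$. It is therefore at least $1-\varepsilon$, which gives (2).

Let $\sigma$ be the minimum of $V$, $t^2$, and the first time at which $|B|=t$. Restricting $\mathbb P_\pm$ to time $\sigma$ cannot increase their distance. Hence (1) gives $\mathbb E_0|B_\sigma|\le2e^{1/8}\delta\le2.5\delta$. Also,

$$\mathbb E_0\sigma=\mathbb E_0B_\sigma^2\le t\,\mathbb E_0|B_\sigma|\le2.5t\delta.$$

If $V>t^2$, then $|B_\sigma|=t$ or $\sigma=t^2$. Markov's inequality bounds the probability of each event by $2.5\delta/t$. ■

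**Proposition 9** *Let $\kappa$ be an integer with $1\le\kappa\le k/128$, and put $g=\sqrt{\kappa/(32\ln(2\kappa))}$. Then*

$$\int_{\{V\le1/\kappa\}}\min(g|\Lambda|/2,\,1)\,d\mu\le12\varepsilon.$$

**Proof** Put $m=64\kappa$, and define

$$h(v)=\sum_{j=0}^{m-1}\frac{(-\kappa v)^j}{(2j+1)!},\qquad q=gh^2,\qquad f=\Lambda q(V).$$

The degree of $q$ is below $k$. For $v\ge0$ and $y=\sqrt{\kappa v}$, Taylor's theorem gives

$$\Big|h(v)-\frac{\sin y}{y}\Big|\le\frac{(\kappa v)^m}{(2m+1)!}\le\frac{(v/64)^m}{m!}\le2^{-m}e^{v/32}.$$

Since $(\sin y/y)^2\le2/(1+y^2)$ and $2g\le4^m$,

$$0\le q(v)\le\frac{4g}{1+\kappa v}+e^{v/16}.\tag{4}$$

For $\kappa v\le1$, the alternating series gives $h(v)\ge5/6$, so $q(v)\ge g/2$. It suffices to show that $\int\min(|f|,1)\,d\mu\le12\varepsilon$.

Let $w_\pm=(1-\varepsilon)Q_\pm(\mathbf X)/P_\pm(\mathbf X)$. These variables lie in $[0,1]$, and $\mathbb E_\pm w_\pm=1-\varepsilon$. Proposition 7 and the equality of the tables give the middle step in

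$$\mathbb E_+\min(f,1)-\varepsilon\le\mathbb E_+[w_+f]=\mathbb E_-[w_-f]\le\mathbb E_-\max(f,-1)+\varepsilon.$$

Because $f\Lambda\ge0$, this rearranges to

$$\int\min(|f|,1)\,d\mu\le2\varepsilon+\int(|f|-1)_+\,e^{-|\Lambda|/2}d\nu.\tag{5}$$

Put $\theta=4g|\Lambda|/(1+\kappa V)$. By (4) and the inequality $(z-\frac12)_+\le z^2/2$,

$$(|f|-1)_+\le(\theta-\tfrac12)_++\tfrac12\Lambda^2e^{V/8}.$$

Since $\Lambda^2e^{-|\Lambda|/2}\le3$, the contribution of the second term to (5) is at most

$$\tfrac12\int\Lambda^2d\nu+\tfrac32\,\mathbb E_0(1-e^{-V/8})\le6\varepsilon.$$

For the first term, put $\beta=2\ln(2\kappa)$ and $\lambda=\sqrt{\kappa\beta}$, so that $4g=\kappa/\lambda$. Let $M=2\cosh(\lambda\Lambda)e^{-\lambda^2V/2}$. Optional stopping gives $\mathbb E_0M\le2$. Consequently,

$$\mathbb E_0(M-2)_+\le\mathbb E_0(2-M)_+\le2\,\mathbb E_0(1-e^{-\lambda^2V/2})\le8\lambda^2\varepsilon.$$

The last step uses (2) and Bernoulli's inequality with exponent $4\lambda^2\ge1$.

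When $\theta\ge1/2$, we have $\lambda|\Lambda|=\beta\theta+\lambda^2\theta V\ge\beta\theta+\lambda^2V/2$. Hence

$$M\ge e^{\beta\theta}\ge2\kappa\big(1+\beta(\theta-\tfrac12)\big)\ge2+2\lambda^2(\theta-\tfrac12).$$

It follows that $\mathbb E_0(\theta-\frac12)_+\le4\varepsilon$. Since $\nu\le\mathbb P_0$, the right side of (5) is at most $12\varepsilon$. ■

**Proof [Theorem 4]** The total mass of $\nu$ is $\sum\sqrt{P_+P_-}\ge1-\varepsilon$. Thus $\delta\le\sqrt{1-(1-\varepsilon)^2}\le\sqrt{2\varepsilon}$, which settles $k<128$.

Otherwise, choose $J\ge0$ with $4^J\le k/128<4^{J+1}$. On $\{|\Lambda|\le1\}$ we have $|\Lambda|\le d\mu/d\nu\le1.05|\Lambda|$. By (2),

$$\mu(|\Lambda|>1)+\mu(|\Lambda|\le1,\ V>1)\le2\varepsilon\coth(1/4)+1.05\cdot8\varepsilon\le17\varepsilon.$$

Divide the remaining outcomes into

$$E_J=\{|\Lambda|\le1,\ V\le4^{-J}\},\qquad E_j=\{|\Lambda|\le1,\ 4^{-j-1}<V\le4^{-j}\}\quad(0\le j<J).$$

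Apply Proposition 9 with $\kappa=4^j$, for which $g\ge2^j/(6\sqrt{\ln k})$. The part of $E_j$ where $g|\Lambda|\ge2$ has $\mu$-mass at most $12\varepsilon$. On the other part, the integral of $\Lambda^2$ against $\nu$ is at most $24\varepsilon/g$. By Cauchy–Schwarz,

$$\mu(E_j)\le12\varepsilon+6\sqrt{\varepsilon\,\nu(E_j)/g}.$$

We have $\nu(E_J)\le1$, and (3) gives $\nu(E_j)\le10\delta\,2^j$ for $j<J$. Summing, with $J+1\le\ln k$ and $4^J\ge k/512$, yields

$$2\delta\le17\varepsilon+12\varepsilon\ln k+70\sqrt\varepsilon\,(\ln k/k)^{1/4}+47\sqrt{\varepsilon\delta}\,(\ln k)^{5/4}.$$

The last term is at most $\delta+553\,\varepsilon(\ln k)^{5/2}$. Subtracting $\delta$ completes the proof. ■

## Appendix B. Proof of Theorem 5

We first construct distributions of two counts, $N$ and $W$, and then realize them in a network. The reduction to counts is the symmetrization of Minsky and Papert (1969). The duality between polynomials and indistinguishable distributions is standard (see Bogdanov et al., 2016). Our interpolation points, which are squares with one extra point, follow an idea of Špalek (2008).

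Let $r\ge40000$ be an integer, to be chosen later. In this appendix, put

$$u=\max\big(1,\lfloor\sqrt{(\ln k)/48}\rfloor\big),\quad a=2kr,\quad\delta=\frac1{5r\sqrt k},\quad\eta=\frac{\delta}{2k},\quad\beta=\frac{800}{r^2u\sqrt k}.$$

Then $u\ge\sqrt{\ln k}/14$ and $e^{12u^2}\le e^{12}k^{1/4}$.

Let $\mathcal T=\{1\}\cup\{2,4,6,\dots,2k\}$. Define

$$N_0=4k^2,\qquad N_t=a^2t^2,\qquad\omega_t=t^{-3}e^{-t^2/(8k)}\qquad(t\in\mathcal T).$$

For $t\in\{0\}\cup\mathcal T$, let $b_t^\pm$ be the law of $(N_t,W)$, where $W$ is the sum of $N_t$ independent signs with mean $\pm\eta$.

Finally, put $M=ua/2$ and $\Xi=\{u+2i/a:0\le i<M\}\subset[u,2u)$. For $\xi\in\Xi$ and $t\in\mathcal T$, the number $a\xi t$ is an even integer smaller than the even integer $N_t$. Thus $(N_t,\pm a\xi t)$ are possible outcomes under both $b_t^+$ and $b_t^-$.

**Proposition 10** *Every polynomial $f(N,W)$ of degree at most $k$ that is odd in $W$ satisfies*

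$$\Big|\int f\,db_0^+\Big|\le\beta\|f\|,\qquad\text{where }\ \|f\|=\frac1M\sum_{\xi\in\Xi}\sum_{t\in\mathcal T}\omega_t\,|f(N_t,a\xi t)|.$$

**Proof** Write $f(s^2,s\xi)=\sum_d s^df_d(\xi)$. Here $d$ is odd and at most $2k-1$, and $f_d$ is an odd polynomial of degree at most $d$.

We first bound $f_d$ on $\Xi$. Fix $\xi$, and let $F(z)=f(a^2z^2,a\xi z)$. The quotient $F(z)/z$ is a polynomial in $z^2$ of degree below $k$. Lagrange interpolation gives

$$F(z)=\sum_{t\in\mathcal T}F(t)\,\frac zt\,L_t\prod_{t'\ne t}\Big(1-\frac{z^2}{t'^2}\Big),\qquad L_t=\prod_{t'\ne t}\frac{t'^2}{t'^2-t^2},$$

where the products run over $\mathcal T$. Wallis's product gives $|L_1|\le\pi/2$. For $t=2j$,

$$|L_{2j}|=\frac{2}{4j^2-1}\cdot\frac{(k!)^2}{(k-j)!\,(k+j)!}\le\frac{2e^{-j^2/(2k)}}{4j^2-1}.$$

Hence $|L_t|/t\le3\omega_t$ for all $t$. On the circle $|z|=d$, Euler's product for $\sinh$ gives

$$3|z|\prod_{t'\in\mathcal T}\Big(1+\frac{|z|^2}{t'^2}\Big)\le3d(1+d^2)\frac{\sinh(\pi d/2)}{\pi d/2}\le14^d.$$

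The coefficient of $z^d$ in $F$ is $a^df_d(\xi)$. Applying Cauchy's estimate and averaging over $\Xi$, we obtain

$$A_d:=\frac1M\sum_{\xi\in\Xi}|f_d(\xi)|\le\Big(\frac{14}{ad}\Big)^d\|f\|.\tag{6}$$

Next we extend this bound to the real line. At least half of the points of $\Xi$ satisfy $|f_d|\le2A_d$. The spacing of $\Xi$ is $u/M$, and $M\ge2d$. We can therefore choose $d$ of these points with consecutive gaps at least $u/(4d)$. Interpolating $f_d(\xi)/\xi$ at them gives, for every real $\xi$,

$$|f_d(\xi)|\le|\xi|\,\frac{2A_d}{u}\sum_{i=1}^d\frac{[4d(2+|\xi|/u)]^{d-1}}{(i-1)!\,(d-i)!}\le\frac{A_d}{u}\,22^d(2+|\xi|)^d.\tag{7}$$

The last step uses $d^{d-1}/(d-1)!\le e^d$.

Now let $W$ be a sum of $N_0$ fair signs, and put $\xi=W/(2k)$. Its even moments are at most those of a standard Gaussian, so $E\xi^{2d}\le d^d$. The $L^2$ norm of $(2+|\xi|)^d$ is therefore at most $(3d)^d$. Since $f(N_0,W)=\sum_d(2k)^df_d(\xi)$, inequalities (6) and (7) yield

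$$\big(Ef(N_0,W)^2\big)^{1/2}\le\frac{\|f\|}{u}\sum_{d\ge1}\Big(\frac{924}{r}\Big)^d\le\frac{2000\|f\|}{ru}.$$

Under fair signs, $f(N_0,W)$ has mean zero. The likelihood ratio of $b_0^+$ has variance $(1+\eta^2)^{N_0}-1\le4\delta^2$. Cauchy–Schwarz gives the bound $4000\delta\|f\|/(ru)=\beta\|f\|$. ■

**Proposition 11** *There are rational weights $\pi_t$, for $t\in\{0\}\cup\mathcal T$, summing to one, and measures $K_\pm$ with $0\le K_\pm\le\sum_t\pi_tb_t^\pm$, such that:*

1. *$K_+$ and $K_-$ give the same integral to every polynomial of degree at most $k$.*
2. *Their common mass is at least $1-C_1\beta$, where $C_1$ is an absolute constant.*
3. *$\pi_0\ge1/2$, and $K_\pm=\pi_0b_0^\pm$ on $\{N=N_0\}$.*

**Proof** By Proposition 10 and the Hahn–Banach theorem, there are numbers $c_{t,\xi}$ with $|c_{t,\xi}|\le\beta\omega_t/M$ such that

$$\int f\,db_0^+=\sum_{t,\xi}c_{t,\xi}\,f(N_t,a\xi t)$$

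for all $f$ of degree at most $k$ that are odd in $W$. Let the signed measure $\gamma$ put mass $\pm c_{t,\xi}$ at $(N_t,\pm a\xi t)$. Then $b_0^+-b_0^--\gamma$ annihilates these polynomials. By symmetry, it also annihilates all polynomials that are even in $W$.

We use the standard lower bound $(2N)^{-1/2}e^{-N\,\mathrm{KL}(j/N\|p)}$ for the probability of $j$ successes in $N$ trials of probability $p$, where $0<j<N$ (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7). Bounding the divergence by the chi-squared divergence gives

$$\mathrm{KL}\Big(\frac{1+x}2\,\Big\|\,\frac{1\pm\eta}2\Big)\le\frac{(x\mp\eta)^2}{1-\eta^2}\le3(x^2+\eta^2).$$

Since $\eta^2N_t=t^2/(25k)$, both $b_t^+$ and $b_t^-$ give each point $(N_t,\pm a\xi t)$ mass at least

$$(\sqrt2\,at)^{-1}e^{-12u^2}e^{-t^2/(8k)}.\tag{8}$$

For $t\in\mathcal T$, choose rational weights with

$$3\beta t^{-2}e^{12u^2}\le\pi_t\le4\beta t^{-2}e^{12u^2}.$$

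A common denominator polynomial in $k$ and $r$ suffices. Their sum is at most $4800e^{12}/r^2\le1/2$. Let $\pi_0$ be the remaining weight.

By (8), the measure $H=\sum_{t\in\mathcal T}\pi_t\min(b_t^+,b_t^-)$ dominates $|\gamma|$. Write $\gamma=\gamma^+-\gamma^-$ for the decomposition into positive and negative parts, and set

$$K_\pm=\pi_0b_0^\pm+H-\pi_0\gamma^\pm.$$

The required domination and assertions 1 and 3 follow.

The affinity $\sum\sqrt{b_t^+b_t^-}$ equals $(1-\eta^2)^{N_t/2}$, so $\mathrm{TV}(b_t^+,b_t^-)\le\eta\sqrt{N_t}=t/(5\sqrt k)$. The missing mass is therefore at most

$$\sum_{t\in\mathcal T}\frac{\pi_t\,t}{5\sqrt k}+\beta\sum_{t\in\mathcal T}\omega_t\le\beta\big[e^{12}k^{-1/4}(2+\ln k)+2\big]\le C_1\beta.\qquad■$$

It remains to generate the groups without exposing them in a small table. We use the following theorem of Ben-Or et al. (1988), proved in full by Asharov and Lindell (2017).

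> Let $n>2k$, and let a Boolean circuit map the private inputs of $n$ parties to their private outputs. There is a protocol over private channels, with a fixed message pattern and size polynomial in $n$ and the circuit size, that gives each party its output. When all parties follow it, the joint view of any $k$ or fewer parties (their inputs, random bits, and received messages) has a distribution, given all inputs, that depends only on their own inputs and outputs.

The use of such protocols to protect the wires of a circuit follows Ishai et al. (2003).

**Proposition 12** *Let $n>2k$, and let $\mathbf Y\in\{0,1\}^n$ have a rational distribution. There is a binary network with at most two parents per node that contains $\mathbf Y$ and has the following property. Its nodes are divided into $n$ blocks, with $Y_i$ in block $i$. For any set $I$ of at most $k$ blocks, the joint law of the families of their nodes, given $\mathbf Y$, depends only on $\mathbf Y_I$.*

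**Proof** Write $\mathbf Y=\phi(U_1+\dots+U_n)$, where the $U_i$ are independent and uniform in a finite cyclic group. Apply the protocol with inputs $U_i$ and outputs $Y_i$.

Express the computation of party $i$, including the sampling of $U_i$, as a circuit with independent, possibly biased, random bits and gates with at most two inputs. Its bits and gates form block $i$. Each received bit is a new node that copies a node of the sender.

Every family of a node in block $i$ is determined by that party's view and the bits used to sample $U_i$. Given $U_i$, these bits are independent of the other inputs and of the protocol. The law of the families in $I$, given all inputs, thus depends only on $(\mathbf U_I,\mathbf Y_I)$. Since $|I|<n$, the vector $\mathbf U_I$ is independent of $\mathbf Y$. Averaging over it proves the claim. ■

**Proof [Theorem 5]** Choose

$$r=\max\Big(40000,\ \Big\lceil\big(800C_1/(\varepsilon u\sqrt k)\big)^{1/2}\Big\rceil\Big).$$

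Then $C_1\beta\le\varepsilon$. Since $\varepsilon\sqrt{k\ln k}\le1$, we have $r=O((\varepsilon\sqrt{k\ln k})^{-1/2})$. Hence

$$\delta=\Omega\big(\sqrt\varepsilon\,(\ln k/k)^{1/4}\big).\tag{9}$$

*The networks.* Put $n=N_{2k}$. Draw $t$ with probability $\pi_t$, and let $\mathbf Y$ indicate a uniformly random subset of $\{1,\dots,n\}$ of size $N_t$. Realize $\mathbf Y$ by Proposition 12.

This takes polynomial size. If $D$ is the common denominator of the weights, an element of the cyclic group of order $D\cdot n!$ encodes $t$ and a permutation, and a polynomial circuit decodes them. A uniform element can be sampled from its leading bit downwards. Each bit is fair unless the preceding bits match those of $D\cdot n!-1$, in which case one biased coin for that position is used.

Add to block $i$ a childless node $X_i\in\{-1,1\}$ whose only parent is $Y_i$. If $Y_i=0$, it equals $-1$. If $Y_i=1$, it has mean $\pm\eta$ under $P_\pm$. Put

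$$Z_i=Y_iX_i,\qquad N=\sum_iY_i,\qquad W=\sum_iZ_i.$$

The law of $(N,W)$ is $p_\pm=\sum_t\pi_tb_t^\pm$. Retain an individual with probability $K_\pm(N,W)/p_\pm(N,W)$. By Proposition 11, this defines $\varepsilon$-selections $Q_\pm$.

*Equality of the tables.* Given $(N,W)$, the vector $\mathbf Z$ is a uniform arrangement of $(N+W)/2$ ones, $(N-W)/2$ minus ones, and $n-N$ zeros. The probability of a pattern on at most $k$ coordinates is a product of falling factorials of these counts, divided by a constant. This is a polynomial of degree at most $k$ in $(N,W)$. Thus $\mathbf Z_I$ has the same law under $Q_+$ and $Q_-$ whenever $|I|\le k$.

Any $k$ nodes lie in a set $I$ of at most $k$ blocks. Given $\mathbf Y$, the $X_i$ are independent of the other nodes, and $Z_i$ determines $(Y_i,X_i)$. By Proposition 12, the law of the $k$ families given $\mathbf Z$ depends only on $\mathbf Z_I$ and is the same in both networks. Selection depends only on $\mathbf Z$, so it preserves this conditional law. All tables of order $k$ therefore agree.

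*The distance.* Relative to fair signs, $b_0^\pm$ has density $(1-\eta^2)^{N_0/2}\exp(\pm W\operatorname{artanh}\eta)$. For fair signs, the second and fourth moments give $E|W|\ge\sqrt{N_0/3}$. Hence

$$b_0^+(W>0)-b_0^-(W>0)\ge(1-\eta^2)^{N_0/2}\,\eta\,E|W|\ge\delta/2.$$

No individual with $N=N_0$ is removed, and $\pi_0\ge1/2$. The event $\{N=N_0,\ W>0\}$ thus separates $P_+$ from $P_-$, and $Q_+$ from $Q_-$, by at least $\delta/4$. The theorem follows from (9). ■
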